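# Cooperative Online Learning at the Single-Agent Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a network of randomly activated agents that face a common sequence of adversarial losses and share feedback at a speed of one edge per round. The known reduction from this problem to single-agent learning pays a term of order $\sqrt{dT}$ for forwarding feedback to distance $d$. With full information, we replace this term by one that does not depend on the horizon $T$. On every connected network with one active agent per round, the minimax network regret therefore equals the minimax regret of a single undelayed learner up to an additive constant. We prove the same statement for bandits. If the full-information losses range over a norm ball, the difference between the two minimax regrets even tends to zero. For two experts and $N\ge100$ uniformly activated agents, it is $\Theta(N^2/\sqrt T)$ on every connected graph, for all $T\ge N^2$.

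**Keywords:** minimax regret, multiagent learning, online learning with delays, perturbation methods, bandits

## 1. Introduction

When a prediction service is spread over many servers, each request is answered by a server that has not yet heard about most of the latest requests. A server can gather more data by listening to distant peers, but those data are older. It is natural to ask how much worse such a system must perform than one learner who sees everything at once.

We study this question in the model of Cesari and Della Vecchia (2021). There are $N$ agents on the vertices of a graph. At time $t$, each agent $v$ in a random set $\mathcal A_t$ predicts $x_t(v)\in\mathcal X\subset\mathbb R^k$ and pays $\langle\ell_t,x_t(v)\rangle$. Its feedback reaches the agents at distance $r\le d$ after $r$ further rounds. Performance is measured by the network regret

$$R_T=\max_{x\in\mathcal X}\ \mathbb E\sum_{t=1}^T\sum_{v\in\mathcal A_t}\langle\ell_t,x_t(v)-x\rangle. \tag{1}$$

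Let $\alpha_r$ be the largest number of agents whose pairwise distances all exceed $r$. With one active agent per round, the known bounds have order $\sqrt{(\alpha_d+d)T}$. On a path, this is at least $N^{1/4}\sqrt T$ for every choice of $d$.

We show that on a connected network the minimax regret is $V_T+O(1)$, where $V_T$ is the exact minimax regret of one learner without delays. The proof does not require knowing $V_T$. With full information, the idea is to turn random delays into additive noise. Although an agent misses most recent losses, it can sample a vector distributed exactly as the *current* cumulative loss plus a perturbation whose law does not depend on the losses or on time. It then pays for this perturbation only once. With bandit feedback, we show instead that optimal play stays close to a bounded martingale. An agent who is occasionally up to date can then correct the stale play of all the others.

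Section 3 states the single-agent results, whose proofs are in the appendices. Section 4 contains the main theorem and its consequences for single (Section 4.1) and multiple (Section 4.2) activations. Section 5 gives a lower bound on the second-order term.

## 2. Related work

Cooperation in nonstochastic online learning goes back to Awerbuch and Kleinberg (2008). Cesa-Bianchi et al. (2019) introduced the trade-off between $\alpha_d$ and $d$ for bandit agents that are always active. Cesa-Bianchi et al. (2020) proved a regret bound of order $\sqrt{\alpha_1T}$ for stochastic activations and instantaneous communication between neighbours. Cesa-Bianchi et al. (2024) treat stochastic activations with delays and feedback graphs. Their upper bound contains a term of order $\sqrt{dT}$, while their lower bound concerns only the independence number. Hsieh et al. (2022) allow general asynchronous delays, and Qiu et al. (2026) reduce distributed bandits with agent-specific losses to delayed bandits. In both works, communication affects the leading term.

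For a single learner, a fixed delay $d$ multiplies a regret of order $\sqrt T$ by about $\sqrt{d+1}$ (Weinberger and Ordentlich, 2002), whereas delays have an additive cost when losses are stochastic (Joulani et al., 2013). Our losses are adversarial. We escape the fixed-delay lower bound because the delays seen by an agent are random and sometimes zero.

Our starting point is Theorem 6 of Cesari and Della Vecchia (2021). It takes an algorithm whose regret under delays $d_t$ is, at every horizon, at most

$$a+\sqrt{b_1T}+\sqrt{b_2\textstyle\sum_td_t}+\sqrt{c_1T+c_2\textstyle\sum_td_t},$$

and gives, for single agent activation,

$$R_T\le a\alpha_d+\sqrt{b_1\alpha_dT}+\sqrt{b_2dT}+\sqrt{c_1\alpha_dT+c_2dT}. \tag{2}$$

With full information, our main result (Theorem 5) uses the hypothesis only for $d_t\equiv0$ and gives

$$R_T\le a\alpha_d+\sqrt{b_1\alpha_dT}+\sqrt{c_1\alpha_dT}+(3k+4)\sum_{r<d}\alpha_r. \tag{3}$$

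It also covers multiple activations. On connected networks, Corollaries 7 and 9 identify the minimax network regret up to an additive constant, for full information and for bandits, and Theorem 11 finds the order of the remainder for two experts. We know of no earlier result with this precision.

The improvement concerns long horizons, and (2) can be smaller than (3) when $T$ is small. Our algorithms use value functions and need not be computationally efficient. The losses may not depend on the activations. Our bandit constant is exponential in the diameter, and we do not treat semi-bandits.

Several tools are borrowed. Paying once for a perturbation is the idea behind follow-the-perturbed-leader (Kalai and Vempala, 2005). Extracting an input-independent component from a noise distribution is Doeblin's minorization, used as the "privacy blanket" by Balle et al. (2019). Our noise is a variant, with integer radius, of the $K$-norm mechanism of Hardt and Talwar (2010). Waiting times replace unknown probabilities as in Neu and Bartók (2013), and we derive algorithms from value functions as in Rakhlin et al. (2012). Appendix B combines Bayesian duality (see Lattimore and Szepesvári, 2019) with the recursion and the monotonicity of the average value for repeated games with incomplete information (Aumann and Maschler, 1995).

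## 3. Single agent with random delay

### 3.1 Online linear optimization with random delay

Let $K$ be the closed unit ball of a norm $\|\cdot\|$ on $\mathbb R^k$. The losses are fixed in advance and belong to a nonempty compact set $\mathcal L\subseteq K$. The decision set $\mathcal X$ is nonempty, compact and convex, and is scaled so that

$$\langle z,x-x'\rangle\le\|z\|\qquad\text{for all }z\in\mathbb R^k,\ x,x'\in\mathcal X. \tag{4}$$

Prediction with expert advice is the case where $\mathcal X$ is the simplex and $\mathcal L=K=[-\frac12,\frac12]^k$.

The regret of a single learner is $R_T=\max_x\mathbb E\sum_{t\le T}\langle\ell_t,x_t-x\rangle$, and $V_T$ is its minimax value without delays. Online gradient descent shows that $V_T=O(\sqrt T)$. We call $B:[0,\infty)\to[0,\infty)$ a *guarantee* if some undelayed algorithm satisfies $R_n\le B(n)$ for all horizons $n$ and all loss sequences.

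Now suppose that $(t,\ell_t)$ is received at the end of round $t+\delta_t$, where the $\delta_t\in\{0,\dots,d\}\cup\{\infty\}$ are i.i.d. Write $Q_r=\mathbb P(\delta_t\le r)$ and assume $Q_0>0$. Sums over $r<d$ start at $r=0$.

For an integer $j\ge0$, let $\mu_j$ be the uniform distribution on $(j+k)K$, and let $\mu_j^\ell$ be its translate by $\ell\in K$. Define

$$\nu_j^\ell=\frac{j+k}{k}\,\mu_j^\ell-\frac jk\,\mu_{j-1}, \tag{5}$$

where the last term is absent for $j=0$. This is a probability measure. Indeed, for $j\ge1$ the ball $(j+k-1)K$ lies inside $\ell+(j+k)K$, and their volume ratio is $(1-\frac1{j+k})^k\ge\frac j{j+k}$.

---

**Algorithm 1** Delay Into Noise (DIN)

**input:** $d$ and a prediction rule $\xi:\mathbb Z\times\mathbb R^k\to\mathcal X$

For $t=1,2,\dots$

1. Let $O_t=\{1\le s\le t-1-d:\delta_s\le d\}$. List the delays $(\delta_s)_{s\in O_t}$ in increasing order of $s$.
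2. Starting from the beginning of the list, cut consecutive segments numbered $r=0,\dots,d-1$. In segment $r$, an entry is a *success* if it is at most $r$, and a *failure* otherwise. The segment ends at its $(k+1)$-th success. If the list runs out, predict arbitrarily and go to the next round.
3. Let $J_r$ and $J'_r$ count the failures in segment $r$ before its $(k+1)$-th and its $k$-th success, respectively.
4. For each $r<d$, put $s=t-1-r$.
   - If $s\ge1$ and $\ell_s$ has arrived, draw $y\sim\nu_{J'_r}^{\ell_s}$ and set $Y_r=(1-J'_r,y)$.
   - Otherwise, draw $y\sim\mu_{J_r}$ and set $Y_r=(-J_r,y)$.
5. Set $(n_t,z_t)=\sum_{s\in O_t}(1,\ell_s)+\sum_{r<d}Y_r$ and predict $\xi(n_t,z_t)$.

---

**Theorem 1** *For every guarantee $B$ there is a rule $\xi$, independent of $T$ and of the delay distribution, such that DIN satisfies*

$$R_T\le\frac{\mathbb EB(M)}{Q_d}+(3k+4)\sum_{r<d}\frac1{Q_r},\qquad M\sim\mathrm{Bin}(T,Q_d).$$

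*Padded DIN* appends to the list in step 1 an independent infinite i.i.d. sample from the law of $\delta_1$ given $\delta_1\le d$, so that the list never runs out. A learner who knows the delay distribution can run this version.

**Theorem 2** *If $\mathcal L=K$ and $Q_d=1$, then for every $T$, padded DIN with suitable time-dependent prediction rules satisfies*

$$R_T\le V_T+(k+2)^2\,\frac{V_T}T\sum_{r<d}\frac1{Q_r^2}.$$

Both theorems are proved in Appendix A.

### 3.2 Partial information feedback with random delay

Here the learner picks $a_t\in\{1,\dots,k\}$, where $k\ge2$, and observes $f(a_t,\ell_t)$, where $\ell_t\in\{0,1\}^k$ and $f$ is any known function. Bandit feedback is $f(a,\ell)=\ell(a)$. The adversary may randomize and react to past actions. The regret is

$$R_T=\max_i\mathbb E\sum_{t\le T}\big(\ell_t(a_t)-\ell_t(i)\big),$$

and $W_T$ is its minimax value against such adversaries without delays. Bandit losses in $[0,1]$ reduce to this setting, with the same value, by rounding each observed loss to a random bit with the same mean. For bandits, Exp3 gives $W_n\le\sqrt{2nk\ln k}$ (Bubeck and Cesa-Bianchi, 2012, Theorem 3.1).

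Let $H_t$ be the list of actions and observations before round $t$, which is empty for $t\le1$. Fix $\rho\in(0,1)$, and let $\varepsilon_t$ be i.i.d. Bernoulli$(\rho)$ bits hidden from the adversary. A *$(d,\rho)$-learner* draws a random seed and plays action $1$ in the first $d+1$ rounds. Afterwards, $a_t$ is a function of $t$, the seed and $H_t$ if $\varepsilon_t=1$. If $\varepsilon_t=0$, it is another function of $t$, the seed and $H_{t-d}$.

**Theorem 3** *Let $n_\rho$ be the number of $n\ge1$ with $W_n>\rho n/(2k)$. For every $T$, some $(d,\rho)$-learner satisfies*

$$R_T\le W_T+\frac{5k^2(d+1)}{\rho^2}+n_\rho.$$

The number $n_\rho$ is finite whenever $W_n=o(n)$. For bandits, $n_\rho\le8k^3(\ln k)/\rho^2$. The proof is in Appendix B.

## 4. From randomly delayed single-agent to cooperative multi-agent

Let $\mathcal G$ be an undirected graph on $N$ agents, and let $\mathcal N_r(v)$ be the ball of radius $r$ around $v$. A message created by $u$ in round $s$ reaches $v$ at the end of round $s+\mathrm{dist}(u,v)$, and is dropped beyond distance $d$.

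**Feedback type.** An active agent broadcasts $(t,\ell_t)$ under full information, and $(t,a_t,f(a_t,\ell_t))$ under partial information.

**Activations.** The sets $\mathcal A_t$ are i.i.d. and hidden from the adversary. Write

$$q(v)=\mathbb P(v\in\mathcal A_t),\qquad Q=\sum_vq(v)>0,\qquad Q_r(v)=\mathbb P\big(\mathcal A_t\cap\mathcal N_r(v)\ne\emptyset\big).$$

*Single agent activation* means $|\mathcal A_t|=1$. *Multiple agents activation* means that agents are activated independently. Sums over agents are restricted to those with $q(v)>0$, and we set $\beta_r=\sum_vq(v)/Q_r(v)$.

We write $R_T^*$ for the minimax network regret when the agents know $\mathcal G$, $T$ and the activation law, and may send arbitrary messages at the speed above. With full information,

$$R_T^*\ge QV_T, \tag{6}$$

because a single learner can predict $Q^{-1}\mathbb E\sum_{v\in\mathcal A_t}x_t(v)$, which depends only on $\ell_1,\dots,\ell_{t-1}$.

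**Lemma 4** *Under single agent activation, $\beta_r\le\alpha_r$. Under multiple agents activation, $\beta_r\le\alpha_r+Q$.*

**Proof** For positive weights on the vertices of a graph, the sum over vertices of the weight divided by the total weight of the closed neighbourhood is at most the independence number (Cesa-Bianchi et al., 2020, Lemma 2). Put $w(v)=\sum_{u\in\mathcal N_r(v)}q(u)$. Applying this fact to the $r$-th power of $\mathcal G$, restricted to the support of $q$, gives $\sum_vq(v)/w(v)\le\alpha_r$. In the first case, $Q_r(v)=w(v)$. In the second, $Q_r(v)\ge1-e^{-w(v)}\ge w(v)/(1+w(v))$. ∎

**Theorem 5** *Consider full-information feedback and any law of $\mathcal A_t$. Let $B$ be a guarantee, and let each agent run DIN with the rule of Theorem 1. This requires no knowledge of $\mathcal G$, $T$ or the activation law. Then*

$$R_T\le\sum_v\frac{q(v)}{Q_d(v)}\,\mathbb EB(M_v)+(3k+4)\sum_{r<d}\beta_r,\qquad M_v\sim\mathrm{Bin}(T,Q_d(v)).$$

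*If $B$ is concave, then for every $\beta\ge\beta_d$,*

$$R_T\le\beta\,B\!\left(\frac{QT}\beta\right)+(3k+4)\sum_{r<d}\beta_r.$$

**Proof** Agent $v$ first receives $\ell_t$ with delay $\mathrm{dist}(v,\mathcal A_t)$ if this distance is at most $d$, and never otherwise. These delays are i.i.d., with distribution function $Q_r(v)$ for $r\le d$. The output $x_t(v)$ of DIN is defined in every round and is independent of $\mathcal A_t$. Hence, for each $x$,

$$\mathbb E\sum_t\sum_{v\in\mathcal A_t}\langle\ell_t,x_t(v)-x\rangle=\sum_vq(v)\,\mathbb E\sum_t\langle\ell_t,x_t(v)-x\rangle.$$

Theorem 1 gives the first bound.

If $B$ is concave, then $\mathbb EB(M_v)\le B(TQ_d(v))$. Apply Jensen's inequality again, with weight $q(v)/(\beta Q_d(v))$ on the point $TQ_d(v)$ and the remaining weight $1-\beta_d/\beta$ on $0$. The mean of these points is $QT/\beta$ and $B(0)\ge0$, which proves the second bound. ∎

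### 4.1 Minimax regret with single agent activation

Throughout this subsection, $|\mathcal A_t|=1$. The first corollary gives (3) when $b=\sqrt{b_1}+\sqrt{c_1}$.

**Corollary 6** *If $a+b\sqrt n$ is a guarantee, with $a,b\ge0$, then on every graph and for every $d$, DIN satisfies*

$$R_T\le a\alpha_d+b\sqrt{\alpha_dT}+(3k+4)\sum_{r<d}\alpha_r.$$

**Proof** Use Lemma 4 and Theorem 5 with $Q=1$ and $\beta=\alpha_d$. ∎

**Corollary 7** *Let $\mathcal G$ be connected and let $d$ be its diameter. With full information, for all $q$ and $T$,*

$$V_T\le R_T^*\le V_T+2(3k+4)N(1+\ln N). \tag{7}$$

*If $\mathcal L=K$, then $R_T^*-V_T=O(T^{-1/2})$ for fixed $\mathcal G$ and $q$. If in addition $q$ is uniform, then*

$$R_T^*\le V_T\left(1+\frac{2(k+2)^2N^2}T\right). \tag{8}$$

**Proof** The lower bound is (6). The minimax algorithm for horizon $T$, continued arbitrarily, has the guarantee $B(T)=V_T$ and $B(n)=n$ for $n\ne T$. Since $Q_d(v)=1$, Theorem 5 and Lemma 4 give $R_T\le V_T+(3k+4)\sum_{r<d}\alpha_r$.

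For $r<d$, balls of radius $\lfloor r/2\rfloor$ around agents at pairwise distance greater than $r$ are disjoint, and each contains at least $(r+1)/2$ agents. Thus $\alpha_r\le2N/(r+1)$, and (7) follows.

If $\mathcal L=K$, use Theorem 2 instead of Theorem 1 in the proof of Theorem 5. This gives

$$R_T^*-V_T\le(k+2)^2\,\frac{V_T}T\sum_vq(v)\sum_{r<d}Q_r(v)^{-2}=O(T^{-1/2}).$$

For uniform $q$ we have $Q_r(v)\ge(r+1)/N$, so the inner sum is at most $2N^2$. ∎

For partial information, the network has to produce the independent bits of Section 3.2.

**Lemma 8** *Let $v^*$ maximize $q$, and put $\rho=(q(v^*)/2)^{d+1}$. Knowing $q(v^*)$, agent $v^*$ can generate online i.i.d. Bernoulli$(\rho)$ bits $\varepsilon_t$ such that $\varepsilon_t=1$ only if it is active in all rounds from $\max\{1,t-d\}$ to $t$.*

**Proof** Let $v_t$ be the active agent, and let $v^*$ privately simulate its own activations at times $t\le0$. Put $C_t=\mathbb I\{v_{t-d}=\dots=v_t=v^*\}$. With independent uniform variables $u_t\in[0,1]$, define recursively

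$$\theta_t=\frac\rho{\mathbb P(C_t=1\mid\varepsilon_1,\dots,\varepsilon_{t-1})},\qquad\varepsilon_t=C_t\,\mathbb I\{u_t\le\theta_t\}.$$

We show by induction that $\theta_t\le1/2$. This implies $\mathbb P(\varepsilon_t=1\mid\varepsilon_1,\dots,\varepsilon_{t-1})=\rho$, as required.

Fix a possible value $e$ of $(\varepsilon_1,\dots,\varepsilon_{t-1})$. Given the activations, its probability is

$$\prod_{s<t}(\theta_sC_s)^{e_s}(1-\theta_sC_s)^{1-e_s},$$

where each $\theta_s\le1/2$ depends only on $e$. Overwrite $v_{t-d},\dots,v_t$ by $v^*$. This changes at most $d$ of the variables $C_s$ with $s<t$, and only from $0$ to $1$. The product is therefore multiplied by at least $2^{-d}$, unless it was zero.

The overwritten sequence has the law of the activations given $C_t=1$. Averaging gives $\mathbb P(e\mid C_t=1)\ge2^{-d}\mathbb P(e)$. By Bayes' rule, $\mathbb P(C_t=1\mid e)\ge2^{-d}q(v^*)^{d+1}=2\rho$. ∎

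**Corollary 9** *Let $\mathcal G$ be connected and let $d$ be its diameter. For every feedback function with $W_n=o(n)$, we have $R_T^*=W_T+O(1)$. For bandits, for all $q$ and $T$,*

$$W_T\le R_T^*\le W_T+k^2\,(5d+5+8k\ln k)\,(2N)^{2d+2}.$$

**Proof** A single learner can simulate the network, so $R_T^*\ge W_T$. For the upper bound, the network runs the learner of Theorem 3 with the bits of Lemma 8.

Agent $v^*$ draws the seed and broadcasts it in round $1$, so all agents have it by the end of round $d+1$. At time $t$, every agent knows $H_{t-d}$. An active agent other than $v^*$ also knows that $\varepsilon_t=0$. If $\varepsilon_t=1$, the active agent is $v^*$, and it knows $H_t$ because it played the last $d$ rounds itself. The simulation is thus exact. Finally, $\rho\ge(2N)^{-d-1}$. ∎

### 4.2 Regret with multiple agents activation

For multiple activations, the counterpart of (2) in Cesari and Della Vecchia (2021) contains a term of order $Q\sqrt{dT}$. This term also becomes independent of $T$.

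**Corollary 10** *If $a+b\sqrt n$ is a guarantee, with $a,b\ge0$, then under multiple agents activation and full information, DIN satisfies*

$$R_T\le a(\alpha_d+Q)+b\sqrt{Q(\alpha_d+Q)T}+(3k+4)\sum_{r<d}(\alpha_r+Q).$$

*If $\mathcal G$ is connected, $d$ is its diameter, and $\mathcal A_t$ has any law under which it is almost surely nonempty, then $R_T^*=QV_T+O(1)$.*

**Proof** The first claim follows from Lemma 4 and Theorem 5 with $\beta=\alpha_d+Q$. For the second, $Q_d(v)=1$ for every $v$. Apply Theorem 5 with the guarantee used in Corollary 7, and combine it with (6). ∎

## 5. The second-order term for two experts

Take $k=1$, $\mathcal L=K=[-1,1]$ and $\mathcal X=[-\frac12,\frac12]$. This is the two-expert problem, with $\ell_t$ the difference between the experts' losses. Let $S_n$ denote a sum of $n$ independent uniform signs. Then $V_T=\frac12\mathbb E|S_T|$ (Cover, 1965; see also Appendix A.2). The next theorem shows that (8) has the right order in both $N$ and $T$.

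**Theorem 11** *Let $\mathcal G$ be connected with $N\ge100$, let $d$ be its diameter, and let one uniformly random agent be active in each round. For all $T\ge N^2$,*

$$10^{-6}\,\frac{N^2}{\sqrt T}\le R_T^*-V_T\le9\,\frac{N^2}{\sqrt T}.$$

**Proof** The upper bound follows from (8) and $V_T\le\sqrt T/2$.

For the lower bound, put $h=\lfloor N/100\rfloor\ge N/200$ and $n=100h^2$. Draw the first $T-n$ losses as independent uniform signs, and let $\mathcal E$ be the event that their sum $s$ satisfies $|s|\le h$. Outside $\mathcal E$, the last $n$ losses are also independent uniform signs. On $\mathcal E$, they consist of $n/2$ independent uniform signs, each used in two consecutive rounds.

*The network's loss.* A round with a new sign has expected loss zero. In the second round of a pair, the prediction is independent of the sign unless the same agent was active in the first round, which has probability $1/N$. The expected total loss is therefore at least

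$$-\frac n{4N}\,\mathbb P(\mathcal E)\ge-\frac h4\,\mathbb P(\mathcal E).$$

*The comparator's loss.* The best fixed decision has loss $-\frac12|\sum_t\ell_t|$. For even $m$, the standard bounds on the central binomial coefficient give

$$\sqrt{m/2}\le\mathbb E|S_m|=m2^{-m}\binom m{m/2}\le\sqrt{2m/\pi}.$$

For $|s|\le h$, it follows that $\mathbb E|s+2S_{n/2}|\ge2\mathbb E|S_{n/2}|\ge10h$, while $\mathbb E|s+S_n|\le9h$. The comparator's expected loss is thus at most $-V_T-\frac h2\mathbb P(\mathcal E)$. Together with the previous bound, this gives

$$R_T^*\ge V_T+\frac h4\,\mathbb P(\mathcal E).$$

*The probability of $\mathcal E$.* By Chebyshev's inequality, $S_{T-n}\in[-2\sqrt T,2\sqrt T]$ with probability at least $3/4$. This interval contains at most $3\sqrt T$ points of the support. The interval $[-h,h]$ contains at least $h$ of them, and these are the most likely ones. Hence $\mathbb P(\mathcal E)\ge h/(4\sqrt T)$, and

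$$R_T^*-V_T\ge\frac{h^2}{16\sqrt T}\ge10^{-6}\frac{N^2}{\sqrt T}.\qquad∎$$

At $T=N^2$ the difference is of order $N$. The dependence on $N$ in (7) is therefore optimal up to the logarithm.

## Appendix A. Full-information setting with random delays

Let $\Phi_0(z)=\max_{x\in\mathcal X}\langle-z,x\rangle$. This function is Lipschitz and subadditive, and $-\Phi_0(z)\le\langle z,x\rangle$ for all $x\in\mathcal X$. An undelayed algorithm can be made deterministic without changing its regret, by replacing each prediction with its mean.

### A.1 Proof of Theorem 1

Let $B_0(n)\le B(n)$ be the worst-case regret at horizon $n$ of a deterministic algorithm with guarantee $B$. Set $B_0(n)=0$ for $n\le0$. Then

$$0\le B_0(n+1)-B_0(n)\le1.$$

The upper bound follows from (4). The lower bound is clear for $n\le0$. For $n\ge1$, let $x^*$ be the best decision for $\ell_1,\dots,\ell_n$. Some $s\le n$ has $\langle\ell_s,x_{n+1}-x^*\rangle\ge0$, and repeating $\ell_s$ does not decrease the regret.

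**Lemma 12** *There are a function $\Psi:\mathbb Z\times\mathbb R^k\to\mathbb R$ and a Borel rule $\xi$ such that, for all $n$, $z$ and $\ell\in\mathcal L$,*

$$\Phi_0(z)-B_0(n)\le\Psi(n,z)\le\Phi_0(z)+|n|, \tag{9}$$

$$\langle\ell,\xi(n,z)\rangle+\Psi(n+1,z+\ell)\le\Psi(n,z). \tag{10}$$

**Proof** With the infimum taken over deterministic undelayed algorithms, define

$$\Psi(n,z)=\inf\ \sup_{m\ge0,\ \ell_1,\dots,\ell_m}\Big\{\sum_{t\le m}\langle\ell_t,x_t\rangle+\Phi_0\Big(z+\sum_{t\le m}\ell_t\Big)-B_0(n+m)\Big\}.$$

Taking $m=0$ gives the lower bound in (9). For the algorithm defining $B_0$, the expression in braces is at most $\Phi_0(z)+B_0(m)-B_0(n+m)$, which gives the upper bound. The function $\Psi$ is Lipschitz in $z$ because $\Phi_0$ is.

Take an algorithm within $\eta$ of the infimum. Its continuation after a first loss $\ell$ is a candidate for $\Psi(n+1,z+\ell)$. Its first prediction therefore satisfies (10) up to $\eta$, for all $\ell$. By compactness, some point of $\mathcal X$ satisfies (10) exactly. The set of such points is compact and convex, and has closed graph in $z$. Its element of least Euclidean norm is a Borel choice of $\xi$. ∎

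Consider independent trials with success probability $p\in(0,1]$. Let $J$ and $J'$ count the failures before the $(k+1)$-th and the $k$-th success. Define three laws on $\mathbb Z\times\mathbb R^k$:

- $\mathsf F_p$ is the law of $(-J,y)$ with $y\sim\mu_J$;
- $\mathsf F_p^\ell$ is its translate by $(1,\ell)$;
- $\mathsf G_p^\ell$ is the law of $(1-J',y)$ with $y\sim\nu_{J'}^\ell$.

**Lemma 13** *For all $\ell\in K$, we have $p\,\mathsf G_p^\ell+(1-p)\,\mathsf F_p=\mathsf F_p^\ell$.*

**Proof** Restrict both sides to first coordinate $1-j$, where $j\ge0$. All three terms have the common factor $p^{k+1}(1-p)^j$, so it suffices to check that

$$\binom{j+k-1}{k-1}\nu_j^\ell+\binom{j+k-1}k\mu_{j-1}=\binom{j+k}k\mu_j^\ell.$$

Dividing by $\binom{j+k-1}{k-1}$ gives (5). ∎

Put $p_r=Q_r/Q_d$ and $I_t=\mathbb I\{\delta_t\le d\}$. Draw $(-\tilde J_r,Z_r)\sim\mathsf F_{p_r}$ for $r<d$, independently of each other and of the delays. Let $\tilde J=\sum_r\tilde J_r$ and $Z=\sum_rZ_r$.

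**Lemma 14** *For each $t$, the pair $(n_t,z_t)$ computed by padded DIN has the same law as*

$$\Sigma_t=(-\tilde J,Z)+\sum_{s<t}I_s\,(1,\ell_s).$$

**Proof** Condition on $(I_s)_{s\le t-1-d}$, which fixes the sum over $O_t$. The padded list is then i.i.d. with the law of $\delta_1$ given $\delta_1\le d$, and is independent of the delays $\delta_s$ with $s\ge t-d$. The segments end at stopping times, so they are independent, and segment $r$ consists of trials with success probability $p_r$. Consequently, the $Y_r$ are independent.

Let $s=t-1-r$. If $s\le0$, then $Y_r\sim\mathsf F_{p_r}$. Otherwise, $\ell_s$ has arrived with probability $Q_r$. By Lemma 13, the law of $Y_r$ is

$$Q_r\mathsf G_{p_r}^{\ell_s}+(1-Q_r)\mathsf F_{p_r}=Q_d\mathsf F_{p_r}^{\ell_s}+(1-Q_d)\mathsf F_{p_r},$$

which is the law of $(-\tilde J_r,Z_r)+I_s(1,\ell_s)$. Summing over $r$ proves the lemma. ∎

**Proof of Theorem 1** Let $\tilde x_t=\xi(\Sigma_t)$, $M=\sum_{t\le T}I_t$ and $L=\sum_{t\le T}I_t\ell_t$. Sum (10) over the rounds with $I_t=1$, and use (9) and the monotonicity of $B_0$. For every $x\in\mathcal X$,

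$$\sum_tI_t\langle\ell_t,\tilde x_t\rangle\le\Psi(-\tilde J,Z)-\Psi(M-\tilde J,Z+L)\le\Phi_0(Z)+\tilde J+B_0(M)+\langle Z+L,x\rangle.$$

By (4), $\Phi_0(Z)+\langle Z,x\rangle\le\|Z\|\le\sum_r(\tilde J_r+k)$. Since $\mathbb E[\tilde J_r+k+1]=(k+1)/p_r$, we have $\mathbb E[\tilde J+\|Z\|]\le2(k+1)\sum_r1/p_r$. Moreover, $I_t$ is independent of $\tilde x_t$. Taking expectations and dividing by $Q_d$ gives

$$\mathbb E\sum_t\langle\ell_t,\tilde x_t-x\rangle\le\frac{\mathbb EB(M)}{Q_d}+2(k+1)\sum_{r<d}\frac1{Q_r}. \tag{11}$$

The losses are fixed, so the left side depends only on the marginal laws of the predictions. By Lemma 14, (11) also holds for padded DIN.

It remains to remove the padding. In an infinite run, let $\tau$ be the round whose delay completes the last segment, with $\tau=0$ if $d=0$. Each success in segment $r$ takes $1/Q_r$ rounds on average, so $\mathbb E\tau=(k+1)\sum_{r<d}1/Q_r$. DIN and padded DIN can be coupled to agree whenever $t>\tau+d$. By (4), their expected losses differ by at most

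$$\mathbb E\tau+d\le(k+2)\sum_{r<d}\frac1{Q_r}.$$

Adding this to (11) completes the proof. ∎

### A.2 Proof of Theorem 2

Define

$$\Phi_{n+1}(z)=\min_{x\in\mathcal X}\max_{\ell\in\mathcal L}\big\{\langle\ell,x\rangle+\Phi_n(z+\ell)\big\}, \tag{12}$$

and let $\xi_n(z)$ be the minimizer of least Euclidean norm. The functions $\Phi_n$ are Lipschitz. By backward induction, $\Phi_n(z)$ is the value of the $n$-round game with payoff $\sum_t\langle\ell_t,x_t\rangle+\Phi_0(z+\sum_t\ell_t)$. In particular, $\Phi_n(0)=V_n$.

In the setting of Section 5, induction gives $\Phi_n(z)=\frac12\mathbb E|z+S_n|$. Indeed, this function is convex and $\frac12$-Lipschitz, so the maximum in (12) is attained at $\ell=\pm1$, and some $x\in\mathcal X$ equalizes these two values.

**Lemma 15** *For all $n\ge1$ and all $z$,*

$$\Phi_{n+1}(z)-\Phi_n(z)\le\frac{V_{n+1}}{n+1}\le\frac{V_n}n.$$

**Proof** Over $n+1$ rounds, run $n+1$ copies of the optimal strategy for $\Phi_n(z)$, with copy $j$ skipping round $j$. Also run one copy of the optimal strategy for $V_{n+1}$. Exactly $n+1$ copies predict in each round, and we play their average.

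Let $L=\sum_{t\le n+1}\ell_t$ and $x\in\mathcal X$. Copy $j$ has total loss at most $\Phi_n(z)+\langle z+L-\ell_j,x\rangle$. The extra copy has total loss at most $V_{n+1}+\langle L,x\rangle$. Summing and dividing by $n+1$ bounds our loss by

$$\Phi_n(z)+\frac{V_{n+1}}{n+1}+\langle z+L,x\rangle.$$

Minimizing over $x$ proves the first inequality. The second is the first at $z=0$, rearranged. ∎

**Proof of Theorem 2** Predict $\xi_{T-t}(z_t)$ in round $t$. As $Q_d=1$, Lemma 14 shows that this prediction has the law of $\tilde x_t=\xi_{T-t}(Z+\sum_{s<t}\ell_s)$. Telescoping (12) gives

$$\sum_t\langle\ell_t,\tilde x_t-x\rangle\le\Phi_T(Z)+\langle Z,x\rangle.$$

Since $\mathbb EZ=0$, we obtain $R_T\le\mathbb E\Phi_T(Z)$.

Put $\gamma=V_T/T\ge0$. For $u\in K$, both $u$ and $-u$ are admissible losses. By (12) and Lemma 15, for every $w$,

$$\tfrac12\big(\Phi_T(w+u)+\Phi_T(w-u)\big)\le\Phi_{T+1}(w)\le\Phi_T(w)+\gamma.$$

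Thus, for an integer $m\ge1$ and $z\in mK$, the sequence $i\mapsto\Phi_T(w+iz/m)-\gamma i^2$ is concave on $\mathbb Z$. Comparing $i=\pm m$ with $i=0$ yields

$$\tfrac12\big(\Phi_T(w+z)+\Phi_T(w-z)\big)\le\Phi_T(w)+\gamma m^2.$$

Given $\tilde J_r$, the vector $Z_r$ is symmetric and lies in $(\tilde J_r+k)K$. Adding the independent vectors $Z_r$ one at a time gives

$$\mathbb E\Phi_T(Z)\le V_T+\gamma\sum_{r<d}\mathbb E(\tilde J_r+k)^2.$$

Finally, $\tilde J_r+k+1$ has mean $(k+1)/Q_r$ and variance at most $(k+1)/Q_r^2$. Hence $\mathbb E(\tilde J_r+k)^2\le(k+2)^2/Q_r^2$. ∎

## Appendix B. Analysis of the partial information setting

### B.1 Properties of the value function

A *splitting* of $P\in\mathbb R_+^k$ is a family $m=(m_\ell)_{\ell\in\{0,1\}^k}$ of vectors in $\mathbb R_+^k$ that sum to $P$. If $P$ is the law of a comparator, a splitting is a joint law of the loss and the comparator. For a function $U$ on $\mathbb R_+^k$, define

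$$\Gamma_a(m;U)=\sum_{\ell,i}m_\ell(i)\big(\ell(a)-\ell(i)\big)+\sum_\sigma U\Big(\sum_{\ell:f(a,\ell)=\sigma}m_\ell\Big),$$

where $\sigma$ ranges over the possible observations. Set $U_0=0$ and

$$U_n(P)=\max_{m\text{ splitting of }P}\ \min_a\Gamma_a(m;U_{n-1}).$$

By induction, $U_n$ is positively homogeneous and concave, because the objective has both properties in $m$ and the constraint is linear in $(m,P)$. In particular, $U_n$ is superadditive. It is also continuous, as one sees by writing $m_\ell(i)=P(i)\kappa(\ell\mid i)$ and maximizing over the compact set of stochastic matrices $\kappa$.

By the minimax theorem for continuous concave-linear functions on compact convex sets, there is a distribution $\pi_n(P)$ on actions such that

$$\sum_a\pi_n(P)(a)\,\Gamma_a(m;U_{n-1})\le U_n(P)\qquad\text{for every splitting }m\text{ of }P. \tag{13}$$

**Lemma 16** *For every probability vector $P$ and every $n\ge1$,*

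$$U_{n-1}(P)\le U_n(P)\le W_n\qquad\text{and}\qquad\|\pi_n(P)-P\|_\infty\le\frac{W_n}n.$$

**Proof** The splitting concentrated on $\ell=0$ gives $U_n\ge U_{n-1}$.

Next, let the adversary draw $i^*\sim P$, and draw $\ell_1$ given $i^*$ according to a maximizing splitting. After seeing $a_1$, it computes the posterior of $i^*$ given $f(a_1,\ell_1)$, and continues in the same way with $n-1$ rounds left. By induction and homogeneity, every learner has expected regret at least $U_n(P)$ against $i^*$. Conditionally on $i^*$, this is an admissible adversary, so $U_n(P)\le W_n$.

We claim that $U_n\le U_{n-1}+U_n/n$ on $\mathbb R_+^k$. This is an equality for $n=1$. If it holds for $n$, superadditivity gives

$$\Gamma_a(m;U_n)\le\Gamma_a(m;U_{n-1})+U_n(P)/n$$

for every splitting $m$ of any $P$. Hence $U_{n+1}\le(1+1/n)U_n$, which is the claim for $n+1$.

Now apply (13) to the splitting concentrated on one loss vector $\ell$. This gives

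$$\langle\pi_n(P)-P,\ell\rangle\le U_n(P)-U_{n-1}(P)\le W_n/n.$$

Taking $\ell$ to be the indicator of one action, and then its complement, proves the last assertion. ∎

### B.2 Proof of Theorem 3

A $(d,\rho)$-learner is a mixture of finitely many seedless ones. There are also finitely many pairs consisting of a deterministic adversary and a comparator $i^*$. By von Neumann's minimax theorem, it suffices to fix a prior on these pairs and to find a $(d,\rho)$-learner whose expected regret against $i^*$ meets the bound. We may specify a distribution over actions for each round, bit and available history, since all the corresponding draws can be included in the seed.

Let $P_t$ be the posterior law of $i^*$ given $H_t$. It is obtained by conditioning the prior on consistency with $H_t$, so it does not depend on the learner's strategy. Write

$$\bar P_t=P_{\max\{t-d,1\}},\qquad\hat\pi_t=\pi_{T-t+1}(P_t).$$

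The vector $(\bar P_t-\rho/k)_+$, taken coordinatewise, has total mass at least $1-\rho$. Let $y_t$ be its normalization. Then $y_t$ is determined by $H_{t-d}$, and $(1-\rho)y_t\le(\bar P_t-\rho/k)_+$.

Call round $t$ *good* if $t>d+1$ and $\|\hat\pi_t-\bar P_t\|_\infty\le\rho/k$, and *bad* otherwise. In a good round, $\hat\pi_t\ge(1-\rho)y_t$, so

$$g_t=\frac{\hat\pi_t-(1-\rho)y_t}\rho$$

is a distribution. In a bad round, put $g_t=y_t$. After round $d+1$, the learner samples from $g_t$ if $\varepsilon_t=1$, and from $y_t$ otherwise.

Given $H_t$, the action $a_t$ is independent of $(\ell_t,i^*)$, and in a good round its law is exactly $\hat\pi_t$. The conditional law of $(\ell_t,i^*)$ is a splitting $m_t$ of $P_t$. By homogeneity,

$$\mathbb E\big[\ell_t(a_t)-\ell_t(i^*)+U_{T-t}(P_{t+1})\mid H_t\big]=\sum_a\mathbb P(a_t=a\mid H_t)\,\Gamma_a(m_t;U_{T-t}).$$

In a good round, the right side is at most $U_{T-t+1}(P_t)$ by (13). In a bad round, superadditivity and Lemma 16 bound it by $1+U_{T-t+1}(P_t)$. Telescoping and using $U_T(P_1)\le W_T$ gives

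$$\mathbb E\sum_t\big(\ell_t(a_t)-\ell_t(i^*)\big)\le W_T+\mathbb E[\text{number of bad rounds}].$$

By Lemma 16, a bad round $t>d+1$ satisfies

$$\frac{W_{T-t+1}}{T-t+1}>\frac\rho{2k}\qquad\text{or}\qquad\|P_t-\bar P_t\|_2>\frac\rho{2k}.$$

At most $n_\rho$ rounds satisfy the first condition. Since $(P_t)$ is a martingale in the simplex, orthogonality of its increments gives

$$\sum_t\mathbb E\|P_t-\bar P_t\|_2^2\le d\sum_t\mathbb E\|P_{t+1}-P_t\|_2^2\le d.$$

By Markov's inequality, the expected number of rounds satisfying the second condition is at most $4k^2d/\rho^2$. The expected number of bad rounds is therefore at most

$$d+1+n_\rho+\frac{4k^2d}{\rho^2}\le\frac{5k^2(d+1)}{\rho^2}+n_\rho.\qquad∎$$
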